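# On predictive probability matching to all orders in extended models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Priors whose posterior predictive quantiles have coverage error $o(n^{-1})$ at every level exist only for special models. We show that this obstruction disappears when one real parameter is added. Consider independent real observations from a regular $p$-parameter model whose scores satisfy a logarithmic tail condition. Given a compact parameter set $K$ and a smooth positive proper prior $\pi$, we construct a one-parameter extension of the model and a fixed proper prior on it with marginal $\pi$. The coverage error is then $O(n^{-k})$ for *every* $k$, uniformly over all levels and over the members of the original model indexed by $K$. The leading term of the Kullback–Leibler risk increases from $p/(2n)$ to $(p+a)/(2n)$ for a constant $a>0$. This constant can be arbitrarily small if the vector field in Sweeting's formula for a uniformly matching prior is a gradient. For models whose scores and their first three derivatives are bounded on the probability scale, we prove the converse among all priors on densities.

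## Contents

1. Introduction
2. Review of predictive matching and a gradient identity
3. Extended models: matching to all orders
4. Arbitrary priors: the cost of matching
5. Discussion

Appendix: Proof of Lemma 3.2

## 1. Introduction

A Bayesian prediction limit is most convincing when it is exceeded, in repeated sampling, as often as the posterior predictive distribution says it will be. The theory of predictive probability matching asks when a prior can deliver this agreement.

For transformation models, the right Haar prior gives exact matching of invariant prediction regions [13]. In a general regular model the coverage error of a predictive quantile is $O(n^{-1})$. Its leading term was found in [5], and a prior that removes this term at all levels is called a *uniformly predictive matching prior* (UPMP). Sweeting [14] showed that there is at most one UPMP for quantiles, and that the logarithm of its ratio to Jeffreys' prior must have as its gradient an explicit vector field $h$. Existence can therefore fail in two ways: $h$ may not be a gradient, or the prior it defines may not match. The second failure occurs already in the $N(\theta,\theta)$ model [5].

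The available remedies give up part of the original aim. Analytic adjustment and bootstrap calibration [2, 3, 8] improve coverage, and exact coverage can be imposed on Bayes-optimal regions [9], but the resulting limits need not be posterior predictive quantiles. For parametric inference, general existence theorems for matching priors are given in [12] and [6]. There the prior depends on the level and the sample size, and the credible regions are specially modified.

The main purpose of this article is to show that ordinary predictive quantiles under one fixed proper prior can be calibrated to all orders, with no symmetry in the model. The prior is placed on a slightly larger model, with one additional real parameter. For real observations satisfying conditions (C1)–(C3) below, we make the coverage error smaller than every power of $n^{-1}$, uniformly in the level and over a given compact part of the original model. The marginal prior of the original parameter can be any smooth positive density. Neither the extension nor the prior depends on the data, the level or $n$.

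Enlarging a model to improve a frequentist property of a Bayes mixture is an idea used by Takeuchi and Barron [15] for minimax regret. In the present problem, the difficulty is that the error has a component along the scores. A direct correction to this component is absorbed when the parameter is estimated. We control it through an exact identity that follows from exchangeability.

The same identity explains the role of $h$. For models with suitably bounded scores, $h$ is a gradient if and only if Bayesian prediction can be calibrated on every compact set with an arbitrarily small loss of first-order efficiency.

Section 2 gives the notation and the identity. Section 3 contains the existence theorem, and Section 4 the lower bound on the loss of efficiency. Section 5 discusses the scope of the results. The asymptotic expansions are justified in the Appendix.

## 2. Review of predictive matching and a gradient identity

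Let $X_1,X_2,\ldots$ be independent observations on an open interval $\mathcal X$, with distribution function $F(x;\theta)$ and positive density $f(x;\theta)$. Here $\theta$ lies in an open set $\Omega\subset\mathbb R^p$, and $F$ is smooth, meaning infinitely differentiable, on $\mathcal X\times\Omega$. Let $q(\theta,u)$ be the $u$ quantile.

We work on the probability scale $u=F(x;\theta)$. A prime denotes $\partial/\partial u$, an integral written without a differential is over $0<u<1$, and $\bar\phi(u)=\int_0^u\phi(v)\,dv$. Define
$$\mu(\theta,u)=(\nabla_\theta F)(q(\theta,u);\theta),\qquad s=\mu',\qquad g=\int ss^T .$$
Thus $s$ is the score at the $u$ quantile and $g$ is Fisher's information. Jeffreys' prior is $\pi^J=|g|^{1/2}$.

Put $z=\log\{u/(1-u)\}$. Call a smooth function of $(\theta,u)$ *tame* if it and each of its derivatives in $(\theta,z)$ are bounded by polynomials in $|z|$, locally uniformly in $\theta$. Let $\mathcal T$ be the algebra of tame functions and let $\mathcal T_0=u(1-u)\mathcal T$. We assume throughout that:

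- **(C1)** the components of $\mu$ belong to $\mathcal T_0$;
- **(C2)** $g(\theta)$ is non-singular for all $\theta$;
- **(C3)** $\|F(\cdot;\theta_k)-F(\cdot;\theta)\|_\infty\to0$ implies $\theta_k\to\theta$.

Differentiation in $u$ maps $\mathcal T_0$ onto the tame functions with integral zero. To see that it is onto, use $\bar\phi(u)/u=\int_0^1\phi(vu)\,dv$ near $u=0$, and the corresponding formula near $u=1$. So (C1) says that the scores have mean zero and that they and their derivatives grow at most like powers of $|\log u(1-u)|$. The usual tail expansions show that this holds for the normal, gamma, beta and Weibull families. It also holds when $f$ is smooth and positive on a closed bounded interval.

Write $\partial_r=\partial/\partial\theta_r$ at fixed $u$. Differentiation at fixed $x$ is then $\partial_r+\mu_r\partial_u$, which preserves both $\mathcal T$ and $\mathcal T_0$.

Now let $\Pi$ be a prior on densities on $\mathcal X$, not necessarily confined to the model. Let $m_n$ be the marginal density of $n$ observations, and let $\hat F_n$ be the distribution function of the predictive density $\hat f_n=m_{n+1}/m_n$. When $\theta$ is the true value, write
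$$U_i=F(X_i;\theta),\qquad G_n(u)=\hat F_n(q(\theta,u)),\qquad \Lambda_n=\frac{m_n(X_1,\ldots,X_n)}{\prod_{i\le n} f(X_i;\theta)} .$$
Then $G_n'(U_{n+1})=\Lambda_{n+1}/\Lambda_n$. The coverage probability of the predictive $\alpha$ quantile and the Kullback–Leibler risk are
$$C_n(\theta,\alpha)=P_\theta\{\hat F_n(X_{n+1})\le\alpha\},\qquad D_n(\theta)=-E_\theta\int\log G_n' .$$

For a smooth positive prior $\pi$ on $\Omega$, the leading term of $D_n$ is $p/(2n)$, and by [5]
$$C_n(\theta,\alpha)=\alpha-\frac{\operatorname{div}\{\pi g^{-1}\mu(\theta,\alpha)\}}{n\pi}+o(n^{-1}).$$
Theorem 3.2 of [14] states that a UPMP must satisfy
$$\nabla\log(\pi/\pi^J)=h, \tag{2.1}$$
where
$$h=\int s\left(\mu^Tg^{-1}s'+\tfrac12s^Tg^{-1}s\right)=\frac12\int\left(s''\,\mu^Tg^{-1}\mu-s\,s^Tg^{-1}s\right). \tag{2.2}$$
Both expressions follow from equation (3.2) of [14] by integration by parts. For tame $\phi,\psi$ with integral zero, define the $\mathbb R^p$-valued bilinear form
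$$Q(\phi,\psi)=\int\left(s''\bar\phi\,\bar\psi-s\,\phi\psi\right).$$
Then $h=\frac12\sum_{i,j}g^{ij}Q(s_i,s_j)$, where $(g^{ij})=g^{-1}$.

Both of our theorems use the following identity. Put
$$R_n(\theta)=-E_\theta\log\Lambda_n,\qquad L_n(\theta)=E_\theta\int s\log G_n' .$$

**Lemma 2.1.** *Let $\gamma$ be a smooth path from $\theta_0$ to $\theta_1$ on which $E_\theta\{(1+|s(U_1)|)(|\log\Lambda_n|+|\log\Lambda_{n+1}|)\}$ is bounded. Then*
$$R_{n+1}(\theta_1)-R_{n+1}(\theta_0)=-(n+1)\int_\gamma L_n\cdot d\theta .$$

*Proof.* At fixed data, the gradient of $-\log\Lambda_{n+1}\prod_i f(X_i;\theta)$ is
$$(1-\log\Lambda_{n+1})\sum_i s(U_i)\prod_i f(X_i;\theta).$$
The scores have mean zero and $\Lambda_{n+1}$ is symmetric in the observations. The integral of this gradient over the sample space is therefore $-(n+1)E_\theta\{s(U_{n+1})\log\Lambda_{n+1}\}$. This equals $-(n+1)L_n$, because $\Lambda_n$ is independent of $U_{n+1}$. Integrate along $\gamma$ and apply Fubini's theorem. □

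## 3. Extended models: matching to all orders

An *extension* of the model is a family
$$f(x;\theta,\varepsilon)=f(x;\theta)\{1+b(\theta,\varepsilon,F(x;\theta))\},\qquad \theta\in\Omega,\ |\varepsilon|<\varepsilon_0, \tag{3.1}$$
where $b$ is smooth, $|b|<1$, $\int b=0$ and $b(\theta,0,u)=0$. On it we place a prior density
$$\pi(\theta)\,\frac{a|\varepsilon|^{a-1}}{2\varepsilon_0^a}\,\{1+\rho(\theta,\varepsilon)\}, \tag{3.2}$$
where $a>0$, and $\rho$ is smooth and odd in $\varepsilon$ with $|\rho|<1$. The marginal density of $\theta$ is $\pi$.

**Theorem 3.1.** *Assume (C1)–(C3). Let $K\subset\Omega$ be compact and let $\pi$ be a smooth positive probability density on $\Omega$. There is a finite $a_0\ge0$ with the following property. For every $a>a_0$ and $\delta>0$ there exist an extension (3.1) and a prior (3.2), with $|b|\le\delta$ and $|\rho|\le\delta$, such that*
$$\sup_{\theta\in K}\ \sup_{0<\alpha<1}|C_n(\theta,\alpha)-\alpha|=O(n^{-k})\qquad\text{for every }k.$$
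*The extension has non-singular information on $K\times\{0\}$ and, uniformly on $K$,*
$$D_n(\theta)=\frac{p+a}{2n}+O(n^{-2}). \tag{3.3}$$
*If (2.1) holds on a neighbourhood of $K$, one may take $a_0=0$.*

We shall choose the Taylor coefficients of $b$ and $\rho$ in $\varepsilon$ recursively. Fix an open set $\Omega_0\supset K$ with compact closure in $\Omega$. A *formal extension* consists of tame functions $b_1,b_2,\ldots$ with integral zero and smooth functions $\rho_1,\rho_3,\ldots$ of $\theta$, all defined for $\theta\in\Omega_0$, such that $\psi=b_1$ satisfies
$$\int\psi^2=1,\qquad\int s\psi=0 .$$

Every formal extension can be realised near any compact $K'\subset\Omega_0$, by a version of Borel's construction. Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi_0$ be smooth, compactly supported in $\Omega_0$ and equal to one near $K'$. For $\varepsilon\neq0$ set
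$$
\begin{aligned}
b&=\chi_0(\theta)\sum_{j\ge1}\varepsilon^j\chi(\varepsilon/\varepsilon_j)\,\frac{\partial}{\partial u}\left\{\chi\!\left(\frac{z}{\log^2|\varepsilon|}\right)\bar b_j\right\},\\
\rho&=\chi_0(\theta)\sum_{j\text{ odd}}\varepsilon^j\chi(\varepsilon/\varepsilon_j)\rho_j ,
\end{aligned}\tag{3.4}
$$
and let both vanish at $\varepsilon=0$.

The $j$th term of either series is bounded by $|\varepsilon|^j$ times a polynomial in $|\log|\varepsilon||$. If $\varepsilon_j\downarrow0$ fast enough, it is therefore at most $2^{-j}|\varepsilon|^{j-1/2}$, and its derivatives of order less than $j$ are at most $2^{-j}$ on $|z|\le j$. Then $b$ and $\rho$ are smooth and bounded by $|\varepsilon|^{1/2}$, and $\int b=0$. Any sufficiently small $\varepsilon_0$ completes the realisation. The information matrix on $K'\times\{0\}$ is $\operatorname{diag}(g,1)$.

We next describe the Laplace expansion of the posterior. Fix the true $\theta$, put $\tau=n^{-1/2}$, and write the variable of integration as $(\theta+\tau t,\tau y)$. For tame $\phi$ let
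$$\mathbb G\phi=\tau\sum_{i\le n}\left\{\phi(\theta,U_i)-\int\phi\right\},\qquad S=\mathbb Gs,\qquad A=\mathbb G\psi .$$
The log-likelihood ratio of one observation has a Taylor series with tame coefficients. On summing over the sample, a term of degree $m$ with coefficient $\phi$ becomes its monomial in $(t,y)$ multiplied by
$$\tau^{m-2}\int\phi+\tau^{m-1}\mathbb G\phi . \tag{3.5}$$
The posterior density is thus formally proportional to
$$|y|^{a-1}\exp\left(t^TS-\tfrac12t^Tgt+yA-\tfrac12y^2\right)\left(1+\tau p_1+\tau^2p_2+\cdots\right), \tag{3.6}$$
where the $p_j$ are polynomials in $t$, $y$ and variables $\mathbb G\phi$.

To leading order, $t$ and $y$ are independent, $t$ is $N(g^{-1}S,g^{-1})$, and $y$ has moments
$$M_j(A)=\frac{W^{(j)}(A)}{W(A)},\qquad W(A)=\int_{\mathbb R}|y|^{a-1}e^{yA-y^2/2}\,dy .$$
With a dot for $d/dA$, differentiation and integration by parts give, for $j\ge1$,
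$$\dot M_j=M_{j+1}-M_1M_j=\operatorname{cov}(y,y^j),\qquad M_{j+1}=AM_j+(a+j-1)M_{j-1}.$$
In particular $M_1^2\le M_2=AM_1+a$. It follows that the $M_j$ and all their derivatives have polynomial growth. If $Z$ is standard normal then $E\{ZM_1(Z)\}=E\dot M_1(Z)$, so that
$$E\,M_1(Z)^2=a. \tag{3.7}$$

Let $\mathcal P$ be the algebra of polynomials in the $\mathbb G\phi$ and the $M_j(A)$, with coefficients smooth in $\theta$. Termwise integration of (3.6) defines two formal series:

- $\Delta=\sum_{j\ge1}\tau^j\Delta_j$, the posterior mean of $F(q(\theta,u);\theta+\tau t,\tau y)-u$;
- $\lambda=\sum_{j\ge1}\tau^j\lambda_j$, the logarithm of the mean of the last factor in (3.6) under the leading-order law.

Here $\lambda_j\in\mathcal P$, and $\Delta_j$ is a finite sum of products of an element of $\mathcal T_0$ and an element of $\mathcal P$. Each coefficient depends on only finitely many $b_i$ and $\rho_i$. The first is given by
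$$\Delta_1'=s^Tg^{-1}S+M_1(A)\psi . \tag{3.8}$$
The following lemma, proved in the Appendix, justifies these calculations. The sign $\sim$ denotes an asymptotic expansion to all orders.

**Lemma 3.2.** *(i) The expectations of $\log W(A)$ and of each element of $\mathcal P$ have locally uniform expansions in powers of $\tau$, with coefficients smooth in $\theta$. The constant term is obtained by replacing the $\mathbb G\phi$ by centred normal variables with the same covariances.*

*(ii) For a realisation near $K'$, uniformly in $\theta\in K'$ and $0<u<1$,*
$$C_n(\theta,u)-u\sim E_\theta\sum_{m\ge1}\frac{(-1)^m}{m!}\,\partial_u^{m-1}(\Delta^m), \tag{3.9}$$
$$L_n\sim E_\theta\int s\log(1+\Delta'),\qquad D_n\sim-E_\theta\int\log(1+\Delta'), \tag{3.10}$$
$$R_n\sim\frac{p+a}2\log n+c-\log\frac{\pi}{\pi^J}-E_\theta\log W(A)-E_\theta\lambda , \tag{3.11}$$
*where $c$ is free of $\theta$ and $n$. The expectations are expanded termwise by (i), and only integer powers of $n^{-1}$ occur in the result.*

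Equation (3.3) follows from (3.7), (3.8) and (3.10), since $\int\Delta'=0$. Write
$$C_n(\theta,u)-u\sim\sum_{k\ge1}n^{-k}\bar d_k(\theta,u),\qquad L_n\sim\sum_{k\ge1}n^{-k}\ell_k(\theta).$$
By (3.9), each $d_k$ is tame with integral zero. Our task is to make all the $d_k$ vanish.

Differentiate the formal series (3.9), multiply by $s$ and integrate by parts. The boundary terms lie in $\mathcal T_0$ and vanish, leaving $E_\theta\sum_{m\ge1}\int s^{(m)}\Delta^m/m!$. The term $m=1$ is $-E_\theta\int s\Delta'$. Comparison with (3.10) gives the identity of formal series
$$\sum_{k\ge1} n^{-k}\left(\int s\,d_k+\ell_k\right)=\tfrac12E_\theta Q(\Delta',\Delta')+E_\theta(\text{terms of degree}\ge3\text{ in }\Delta). \tag{3.12}$$

The moment condition of Lemma 2.1 is verified in the Appendix. That lemma and (3.11) give $\ell_1=\nabla\log(\pi/\pi^J)$. The normal limits of $S$ and $A$ are independent, so (3.7), (3.8) and (3.12) yield
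$$\int s\,d_1=h-\nabla\log(\pi/\pi^J)+\frac a2\,Q(\psi,\psi). \tag{3.13}$$
The next lemma supplies three separate ways of altering $d_k$.

**Lemma 3.3.** *Let $\beta$ be tame and orthogonal in $L^2(0,1)$ to $1$, $s$ and $\psi$ for every $\theta$, and let $\omega(\theta)$ be smooth. Each of the following changes leaves $d_1,\ldots,d_{k-1}$ unaltered.*

*(a) For $k\ge2$, adding $\beta$ to $b_{2k-1}$ adds $E\{M_1(Z)M_{2k-1}(Z)\}\,Q(\psi,\beta)$ to $\int s\,d_k$.*

*(b) For $k\ge1$, adding $\omega$ to $\rho_{2k-1}$ subtracts $E\{\dot M_{2k-1}(Z)\}\,\omega\psi$ from $d_k$.*

*(c) For $k\ge1$, adding $\beta$ to $b_{2k}$ subtracts $E\{M_{2k}(Z)\}\,\beta$ from $d_k$.*

*All three expectations are positive.*

*Proof.* Add $\beta$ to $b_j$, where $j\ge2$. In the log-likelihood of one observation, the first change is $\varepsilon^j\beta$. The changes of degree $j+1$ have coefficients $\partial_r\beta+\mu_r\beta'$ and $-\psi\beta$. Their integrals are $-\int s_r\beta$ and $-\int\psi\beta$, both zero. By (3.5), the logarithm of (3.6) therefore changes by
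$$\tau^{j-1}y^j\,\mathbb G\beta+O(\tau^j).$$
The function whose posterior mean is $\Delta$ begins with $\tau(t^T\mu+y\bar\psi)$, and itself changes by $\tau^jy^j\bar\beta+O(\tau^{j+1})$. Hence the changes in $\Delta$ and $\lambda$ are, respectively,
$$\tau^j\{M_j(A)\bar\beta+\dot M_j(A)(\mathbb G\beta)\bar\psi\}+O(\tau^{j+1}),\qquad \tau^{j-1}M_j(A)\,\mathbb G\beta+O(\tau^j). \tag{3.14}$$
The normal limits of $S$, $A$ and $\mathbb G\beta$ are independent and centred. Taking $j=2k$ and using (3.9) proves (c).

For (a), take $j=2k-1$. By (3.9) and (3.14), $d_1,\ldots,d_{k-1}$ are unaltered. By (3.11) and (3.14), $R_n$ changes by a constant plus $o(n^{1-k})$. Lemma 2.1 then shows that the integral of $L_n$ along any segment in $\Omega_0$ changes by $o(n^{-k})$. Thus $\ell_k$ is unaltered.

In (3.12), the terms of degree at least three change by $O(\tau^{2k+1})$. The change in $\int s\,d_k$ is therefore the limiting expectation of
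$$Q\bigl(s^Tg^{-1}S+M_1(A)\psi,\ M_j(A)\beta+\dot M_j(A)(\mathbb G\beta)\psi\bigr).$$
By independence, this is the quantity stated in (a).

In (b), the logarithm of (3.6) changes by $\tau^{2k-1}\omega y^{2k-1}+O(\tau^{2k})$. So $\Delta$ changes by $\tau^{2k}\omega\dot M_{2k-1}(A)\bar\psi+O(\tau^{2k+1})$, and (3.9) applies.

Finally, every odd moment $M_j(A)$ has the sign of $A$, even moments are positive, and $\dot M_{2k-1}$ is the covariance of two strictly increasing functions of $y$. □

It remains to choose $\psi$ so that (3.13) vanishes and (a) can produce any vector in $\mathbb R^p$.

**Lemma 3.4.** *There is $c_0>0$ with the following property. For every smooth $v:\Omega_0\to\mathbb R^p$ with $|v|<c_0$, there are tame functions $\psi,\beta_1,\ldots,\beta_p$, all orthogonal to $1$ and $s$, such that*
$$\int\psi^2=1,\qquad Q(\psi,\psi)=v,\qquad\int\psi\beta_r=0,\qquad Q(\psi,\beta_r)=e_r,$$
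*where $e_r$ is the $r$th coordinate vector.*

*Proof.* Since $\int s=0$ and $g$ is non-singular, no non-zero linear form is non-negative at all the points $s(\theta,u)$. Zero is therefore interior to the convex hull of finitely many of them. This property is open in $\theta$, so one set of distinct levels $u_1,\ldots,u_N$ serves on a neighbourhood of $\overline{\Omega}_0$.

The vectors $V_m(\theta)=(1,-s(\theta,u_m))$ then span $\mathbb R^{p+1}$, and $(1,0)$ is a combination of them with strictly positive weights. The weights can be chosen smoothly near each $\theta$, and hence globally by a partition of unity. Write them as $x_m^0(\theta)^2$, with $x_m^0>0$.

Take a smooth compactly supported function $\phi$ on $\mathbb R$ with integral zero and $L^2$ norm one. For small $\eta>0$ and $x\in\mathbb R^N$, put
$$\phi_m(u)=\eta^{-1/2}\phi\left(\frac{u-u_m}{\eta}\right),\qquad \psi_x=\sum_m x_m\left(\phi_m-s^Tg^{-1}\int s\phi_m\right).$$
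Each $\psi_x$ is tame and orthogonal to $1$ and $s$. As $\eta\to0$, the $\phi_m$ have disjoint shrinking supports, and both $\int|\phi_m|$ and $\|\bar\phi_m\|_\infty$ tend to zero. The coefficients of the quadratic map
$$B_\eta(\theta,x)=\left(\int\psi_x^2,\ Q(\psi_x,\psi_x)\right)$$
therefore converge to those of $\sum_m x_m^2V_m(\theta)$, uniformly on $\overline{\Omega}_0$.

At $x^0(\theta)$ the limiting map has value $(1,0)$, and its derivative has a smooth right inverse $H(\theta)$. Consider the map of $\mathbb R^{p+1}$ given by
$$\xi\mapsto B_\eta(\theta,x^0+H\xi)-(1,0).$$
Choose $c_0$ small, and then $\eta$ small. For all $\theta\in\overline{\Omega}_0$, this map then has derivative within $1/2$ of the identity on $|\xi|\le4c_0$, and its value at zero has norm less than $c_0$. By the contraction mapping theorem it takes the value $(0,v(\theta))$ at exactly one point of the ball, which is interior. This point is smooth in $\theta$ by the implicit function theorem, and it defines $\psi$.

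The derivative of $B_\eta$ at this point is $w\mapsto2(\int\psi\psi_w,\ Q(\psi,\psi_w))$. It has a smooth right inverse, which provides the $\beta_r$. □

*Proof of Theorem 3.1.* Let
$$a_0=\frac2{c_0}\sup_{\Omega_0}\left|\nabla\log(\pi/\pi^J)-h\right| .$$
If (2.1) holds near $K$, we can choose $\Omega_0$ so that $a_0=0$. For $a>a_0$, apply Lemma 3.4 with $v=(2/a)\{\nabla\log(\pi/\pi^J)-h\}$. Start with $b_1=\psi$ and all other coefficients zero. By (3.13), $\int s\,d_1=0$.

Suppose that $d_1=\cdots=d_{k-1}=0$. We apply the three parts of Lemma 3.3 in turn.

1. If $k\ge2$, take $b_{2k-1}$ to be the combination of the $\beta_r$, with coefficients smooth in $\theta$, that makes $\int s\,d_k=0$.
2. Choose $\rho_{2k-1}$ to make $\int\psi\,d_k=0$. This preserves $\int s\,d_k=0$.
3. The remaining $d_k$ is tame and orthogonal to $1$, $s$ and $\psi$. Taking $b_{2k}=d_k/E\{M_{2k}(Z)\}$ removes it.

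Later steps do not disturb $d_k$, which depends on only finitely many coefficients. We obtain a formal extension for which every $d_k$ is zero. Realise it near $K$ with $\varepsilon_0\le\delta^2$, and apply Lemma 3.2. □

**Example 1.** When $p=1$, integration by parts in (2.2) gives $h=0$. Take $\pi$ proportional to Jeffreys' prior near $K$, and take $a=1$. The prior (3.2) is then smooth and strictly positive. Thus the $N(\theta,\theta)$ model, which has no UPMP, lies in a smooth two-parameter family on which a smooth positive proper prior matches to all orders at every $N(\theta,\theta)$ distribution with $\theta\in K$.

For the gamma or beta family with both parameters unknown, we may use any smooth positive proper $\pi$ and a sufficiently large odd integer $a$. The prior is again smooth. It vanishes at $\varepsilon=0$, like the moment priors used for testing in [10].

## 4. Arbitrary priors: the cost of matching

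When $h$ is not a gradient, our construction does not allow $a$ to approach zero. We now show that such a cost can be unavoidable. The prior $\Pi$ in the next theorem is any measure on densities on $\mathcal X$ for which $0<m_n<\infty$ almost everywhere. It may be nonparametric or improper, and it may depend on $n$. We add one condition on the model:

- **(C4)** $s$, $s'$, $s''$ and $s'''$ are bounded in $u$, locally uniformly in $\theta$.

This holds whenever $f$ is smooth and positive on a closed bounded interval.

**Theorem 4.1.** *Assume (C1)–(C4), and suppose that $h$ is not a gradient on $\Omega$. Then there are a compact $K\subset\Omega$, a constant $c>0$ and an integer $n_0$ such that, for every $n\ge n_0$ and every prior $\Pi$,*
$$\sup_{\theta\in K,\ 0<\alpha<1}|C_n(\theta,\alpha)-\alpha|\ge\frac cn\qquad\text{or}\qquad\sup_{\theta\in K}D_n(\theta)\ge\frac{p+c}{2n}.$$

*Proof.* There is a smooth closed curve around which $h$ has non-zero integral. Average the line integral over small translates of this curve, using a smooth kernel. This gives a functional $v\mapsto\int v\cdot V\,d\theta$, with $V$ bounded, such that $\int h\cdot V\,d\theta\ne0$. Let $\varpi$ be a smooth probability density with compact support $K\subset\Omega$, positive on a compact tube containing the translates.

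If the theorem fails for this $K$, then along a subsequence of $n$ there are priors for which, uniformly on $K$,
$$\sup_\alpha|C_n-\alpha|=o(n^{-1}),\qquad D_n\le\frac{p+o(1)}{2n}. \tag{4.1}$$

We first check that Lemma 2.1 applies for each such $n$. We have $E_\theta|\log G_n'(U_{n+1})|\le D_n+2$. By symmetry, replacing one observation by an independent copy changes $\log\Lambda_{n+1}$ by at most $2(D_n+2)$ in mean absolute value. Replacing all the observations in turn shows that the mean absolute deviation of $\log\Lambda_{n+1}$ from its median is bounded on $K$. Its law is weakly continuous in $\theta$, so the medians are bounded too. Thus $E_\theta|\log\Lambda_{n+1}|$ is bounded on $K$, and so is $E_\theta|\log\Lambda_n|$. Since $s$ is bounded, the lemma gives
$$\int L_n\cdot V\,d\theta=0 . \tag{4.2}$$

Now let $\theta$ have density $\varpi$, and let $E$ denote expectation over $\theta$ and the observations. Put $w_n=s^Tg^{-1}S$. The variables $w_n(U_{n+1})^2$ are uniformly integrable with mean $p$. Mark quantities computed under the prior $\varpi$ by a superscript. The expansion (A.3) of the Appendix, without the extra parameter, shows that
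$$\sqrt n\{(G_n^\varpi)'-1\}-w_n\to0 \tag{4.3}$$
in probability at $u=U_{n+1}$. Since $x-1-\log x\ge0$, Fatou's lemma gives $\liminf n\int D_n^\varpi\varpi\,d\theta\ge p/2$.

The standard decomposition of Bayes risk [1] is
$$\int D_n\varpi\,d\theta=\int D_n^\varpi\varpi\,d\theta+E\,\mathrm{KL}(\hat f_n^\varpi,\hat f_n).$$
By (4.1), the last term is $o(n^{-1})$. Kullback–Leibler divergence dominates squared Hellinger distance, so (4.3) also holds with $G_n$ in place of $G_n^\varpi$.

Let $Y_n=n(G_n'-1-\log G_n')\ge0$. At $u=U_{n+1}$ we have $Y_n-w_n^2/2\to0$ in probability. The negative part of this difference is uniformly integrable, and its mean is at most $o(1)$ by (4.1). Hence
$$E\int\left|Y_n-\tfrac12w_n^2\right|\to0 . \tag{4.4}$$
Since $\sqrt n\,|G_n'-1|\le C(Y_n^{1/2}+\tau Y_n)$, the convergence (4.3) for $G_n$ holds in mean. Thus $E\|\sqrt n(G_n-u)-\bar w_n\|_\infty\to0$. Pinsker's inequality gives $n\|G_n-u\|_\infty^2\le\frac12\int Y_n$, which is uniformly integrable by (4.4). Therefore
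$$E\int\left|n(G_n-u)^2-\bar w_n^2\right|\to0,\qquad nE\|G_n-u\|_\infty^3\to0 . \tag{4.5}$$

Taylor's theorem and an integration by parts give
$$n\int s(\theta,G_n)=-n\int s\log G_n'-\int sY_n+\frac n2\int s''(G_n-u)^2+O\left(n\|G_n-u\|_\infty^3\right).$$
The $P_\theta$-expectation of the left-hand side is $-n\int s'\{C_n(\theta,u)-u\}$, which tends to zero by (4.1). From (4.4), (4.5) and (2.2) we conclude that
$$nL_n\to\tfrac12E_\theta Q(w_n,w_n)=h\qquad\text{in }L^1(\varpi).$$
As $|V|\le C\varpi$, equation (4.2) now implies $\int h\cdot V\,d\theta=0$, a contradiction. □

**Corollary 4.2.** *Under (C1)–(C4), the following are equivalent.*

*(i) The field $h$ is a gradient on $\Omega$.*

*(ii) For every compact $K$ and every $a>0$, some prior on densities has coverage error $o(n^{-1})$ and risk at most $\{p+a+o(1)\}/(2n)$, uniformly on $K$ and in the level.*

*(iii) The same is true with a fixed proper prior on a one-parameter extension, and with coverage error $O(n^{-k})$ for every $k$.*

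*Proof.* Under (i) there is a smooth positive proper $\pi$ satisfying (2.1) near $K$, so Theorem 3.1 gives (iii). Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 4.1. □

**Example 2.** Let $f\propto\exp(\theta_1T_1+\theta_2T_2)$ on the interval $(0,\pi)$, where $T_1=\sqrt2\cos x$ and $T_2=\sqrt2\cos3x$. Conditions (C1)–(C4) hold. In an exponential family the first expression in (2.2) becomes $h=\nabla\log\pi^J+\kappa$, where
$$\kappa_r=\sum_{i,j}g^{ij}\int(T_r-E_\theta T_r)\,\frac{\partial F}{\partial\theta_i}\,\frac{dT_j}{dx}\,dx .$$
At $\theta=0$ we have $g=I$. The first derivatives of $g$ also vanish there, because both statistics are odd about the midpoint of the interval. Writing $\langle\cdot\rangle$ for the average over the interval, we obtain at $\theta=0$, for $m\ne r$,
$$\partial_m\kappa_r=\sum_i\left\langle T_r\frac{dT_i}{dx}\int_0^x(T_iT_m-\delta_{im})\,dx\right\rangle .$$
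The terms with $i=2$ vanish by orthogonality, leaving
$$\partial_2\kappa_1=-\left\langle\sin2x\left(\tfrac12\sin2x+\tfrac14\sin4x\right)\right\rangle=-\tfrac14,\qquad \partial_1\kappa_2=\left\langle(\sin2x-\sin4x)\tfrac12\sin2x\right\rangle=\tfrac14 .$$
Hence $h$ is not a gradient. In this two-parameter exponential family, Bayesian prediction can be calibrated to all orders on every compact set. But there is a compact set on which every prior with uniform coverage error $o(n^{-1})$ loses a fixed proportion of first-order efficiency.

## 5. Discussion

Theorem 3.1 is consistent with the uniqueness and non-existence results of [5] and [14]. Those results require matching throughout the model that carries the prior. We require it on the original model, which is a hypersurface in the extended one. The derivatives of the density and the prior across that hypersurface are then free, and Lemma 3.3 shows that they suffice at every order. Stopping the recursion after $k$ steps gives coverage error $O(n^{-k-1})$.

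The uniformity in the level is relevant to the prediction of rare events. For any fixed $m$, the relative error in the tail probability tends to zero even at level $n^{-m}$. All intervals bounded by two predictive quantiles are also covered.

The results are asymptotic, and we have not assessed the construction in small samples. We do not claim exact matching, matching at $\varepsilon\neq0$, or a single construction for a non-compact parameter set. When $h$ is not a gradient and (C4) holds, the least possible excess risk on the set $K$ of Theorem 4.1 is of exact order $n^{-1}$, but its constant remains to be found. It would also be of interest to know whether one extra parameter suffices for highest predictive density regions of multivariate observations.

## Appendix: Proof of Lemma 3.2

*Proof of (i).* Expansions of this kind are classical [7], and we give a short argument for the case needed. It suffices to treat $\Phi(A)$ times a monomial in the $\mathbb G\phi$, where $\Phi$ and all its derivatives have polynomial growth. We may assume that each $\phi$ has integral zero.

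Given $N\ge2$, choose an integer $d$ such that $\Phi(x)(1+x^2)^{-d}$ and its first $N$ derivatives are integrable. Fourier inversion gives
$$\Phi(A)=(1+A^2)^d\int_{\mathbb R}e^{i\xi A}\kappa(\xi)\,d\xi,\qquad \kappa(\xi)=O\{(1+|\xi|)^{-N}\}.$$
Absorb $(1+A^2)^d$ into the polynomial factor. Tame functions have all moments, so the moments of the $\mathbb G\phi$ are bounded in $n$. The range $|\xi|>n^{1/10}$ therefore contributes $O(n^{-(N-1)/10})$ to the expectation.

In the remaining range, the expectation of $e^{i\xi A}$ times a monomial is, up to a constant factor, a derivative at $\zeta=0$ of
$$\left[\int\exp\left\{i\tau\left(\xi\psi+\sum_m\zeta_m\phi_m\right)\right\}\right]^n .$$
Taylor expansion of the logarithm expresses this derivative as
$$e^{-\xi^2/2}\sum_{j=0}^J\tau^jP_j(\xi)+O\left(\tau^{J+1}e^{-\xi^2/4}\right).$$
The $P_j$ are polynomials in $\xi$ and in joint moments of tame functions, and these moments are smooth in $\theta$. The term $j=0$ is the normal expectation. Taking $N$ large proves (i).

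We also record a parity property. For a monomial of degree $m$, we have $P_j(-\xi)=(-1)^{j+m}P_j(\xi)$. So an element of $\mathcal P$ that is even (odd) under a simultaneous sign change of all the $\mathbb G\phi$ has only even (odd) powers of $\tau$ in its expectation.

*Proof of (ii).* All bounds below are uniform in $\theta\in K'$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. Write $Y=O^*(x_n)$ if $P_\theta(|Y|>n^\eta x_n)$ is negligible for every $\eta>0$. By the moment bounds above, $\mathbb G\phi=O^*(1)$.

*Step 1: the marginal likelihood.* Let $Z_n=1+\max_{i\le n}|z(U_i)|$. By (C1), the derivatives in $\theta$ at fixed $x$ of both $z$ and $\log f$ are bounded by a polynomial in $|z|$. Also $|b|\le|\varepsilon|^{1/2}$. For suitable constants, the likelihood ratio of $(\theta^*,\varepsilon)$ to $(\theta,0)$ is therefore bounded below on the set
$$|\theta^*-\theta|\le cn^{-1}Z_n^{-C},\qquad|\varepsilon|\le cn^{-2}.$$
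Integrating over this set gives
$$\Lambda_n\ge(2nZ_n)^{-C'}. \tag{A.1}$$
Now $P_\theta(Z_n>1+x)\le2ne^{-x}$ and $E_\theta\Lambda_n=1$. So every moment of $|\log\Lambda_n|$ is bounded by a polynomial in $\log n$, and the same holds for $|\log G_n'(U_{n+1})|$. In particular, Lemma 2.1 applies.

*Step 2: localisation.* If $\varepsilon_0$ is small enough, then for all $\theta^*\in\Omega$ and $|\varepsilon|<\varepsilon_0$,
$$\|F(\cdot;\theta^*,\varepsilon)-F(\cdot;\theta)\|_\infty\ge c\min\{1,\ |\theta^*-\theta|+|\varepsilon|\}. \tag{A.2}$$
Indeed, near $(\theta,0)$ the difference is $(\theta^*-\theta)^T\mu+\varepsilon\bar\psi$ plus a uniformly smaller remainder, and $\mu_1,\ldots,\mu_p,\bar\psi$ are linearly independent. Elsewhere (A.2) follows from (C3) and $|b|\le\varepsilon_0^{1/2}$.

Fix $0<\eta<1/4$ and put $x_n=c\tau n^\eta/3$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds by $2e^{-2nx^2}$ the probability that the empirical distribution function is further than $x$ from the true one. Let $\mathcal E$ be the event that it is within $x_n$ of $F(\cdot;\theta)$. Then $P_\theta(\mathcal E^c)$ is negligible.

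By (A.2), $\mathcal E$ has probability at most $2e^{-2nx_n^2}$ under every parameter with $|t|+|y|>n^\eta$. By Fubini's theorem, the contribution of these parameters to $E_\theta(\Lambda_n1_{\mathcal E})$ has the same bound. Markov's inequality and (A.1) show that their posterior probability is negligible outside an event of negligible probability. A further use of Markov's inequality gives the same conclusion for their contribution to $G_n'(U_{n+1})$.

*Step 3: Laplace expansion.* Let $I_n=\{u:|z|\le\log^{3/2}n\}$. Outside an event of negligible probability, $U_1,\ldots,U_{n+1}$ all lie in $I_n$.

Suppose that $u\in I_n$ and $|t|+|y|\le n^\eta$. For large $n$, moving the parameter to $\theta+\tau t$ at fixed $x$ changes $z$ by at most one. The cutoffs in any fixed number $J'$ of terms of (3.4) then equal one, and the remaining terms sum to at most $|\varepsilon|^{J'}$. Taking $J'$ large, we may discard those terms. Each parameter derivative of the resulting log-density and distribution function is bounded by a polynomial in $\log n$.

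Taylor's theorem now justifies truncation of (3.6) after the term in $\tau^J$, with relative error $O^*(n^{C_J\eta}\tau^{J+1})$. The integrals of the retained terms can be extended to all $(t,y)$ with negligible error when $|S|+|A|\le n^{\eta/2}$. Since $\eta$ is arbitrarily small,
$$
\begin{aligned}
G_n(u)&=u+\sum_{j\le J}\tau^j\Delta_j(u)+O^*(\tau^{J+1}),\\
G_n'(U_{n+1})&=1+\sum_{j\le J}\tau^j\Delta_j'(U_{n+1})+O^*(\tau^{J+1}),
\end{aligned}\tag{A.3}
$$
and
$$\log\Lambda_n=(p+a)\log\tau+\text{const}+\log\frac\pi{\pi^J}+\tfrac12S^Tg^{-1}S+\log W(A)+\sum_{j\le J}\tau^j\lambda_j+O^*(\tau^{J+1}).$$
The first expansion in (A.3) is uniform on $I_n$, and hence on $(0,1)$ by monotonicity.

The moment bounds of Step 1 allow us to take logarithms in the second expansion, and then expectations. This proves (3.10) and (3.11). The latter is an analogue of the expansion of Clarke and Barron [4].

With $\varepsilon$ omitted, the same argument applies to any smooth proper prior on $\Omega$, at points where it is positive. This is the version used in (4.3).

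*Step 4: inversion.* We have $C_n(\theta,\alpha)=E_\theta G_n^{-1}(\alpha)$. By Lagrange's formula, the formal inverse of $u+\Delta$ is
$$u+\sum_{m\ge1}\frac{(-1)^m}{m!}\,\partial_u^{m-1}(\Delta^m).$$
Its coefficients are again finite sums of products from $\mathcal T_0$ and $\mathcal P$. For $\alpha\in I_n$, let $\tilde\alpha$ be its truncation at order $\tau^J$, evaluated at $\alpha$. Then $\tilde\alpha=\alpha+\alpha(1-\alpha)O^*(\tau)$. Taylor's theorem and (A.3) give $G_n(\tilde\alpha)=\alpha+O^*(\tau^{J+1})$, uniformly on $I_n$.

The truncated series for $G_n$ has derivative $1+O^*(\tau)$ on $I_n$, and the complement of $I_n$ has negligible length. Hence, uniformly in $u$ and $v$,
$$|G_n(u)-G_n(v)|\ge\tfrac12|u-v|-O^*(\tau^{J+1}).$$
It follows that $G_n^{-1}(\alpha)=\tilde\alpha+O^*(\tau^{J+1})$. Taking expectations proves (3.9) on $I_n$, and monotonicity extends it to all levels.

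Finally, by (3.5), the formal calculation is invariant under a simultaneous sign change of $\tau$, $t$, $y$ and the $\mathbb G\phi$. The coefficient of $\tau^j$ in each series therefore has parity $(-1)^j$ in the $\mathbb G\phi$. The parity property from (i) shows that only even powers of $\tau$ survive after taking expectations. □
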